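# Rank-One Scores: A Short Proof of Identifiability for Modular Representations of Sequential Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing a learned module is justified only if the data determine that module. Sun et al. [1] proved that the latent layers of a hierarchical time series are determined in this sense when the transition density varies sufficiently with the past. We give a shorter, self-contained proof. Variability supplies a combination of scores that is locally the square of a chosen linear form, and conditional independence forces that form into a single estimated layer. One argument yields both layer-wise and component-wise identifiability, using one derivative of the latent transformation instead of three. We also settle the theorem's sparsity refinement. At lag one its contextual hypotheses force layers of size one, and it becomes false if they are replaced by one-step variability. Our lemma also proves a non-degenerate version for longer lags.

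## 1 Introduction

A continual learner must decide which parts of a representation to keep. The MoRe framework [1] bases this decision on a hierarchy of latent layers. Its main theorem states that every model of the same form that reproduces the observations recovers these layers.

Earlier results of this kind recover either individual latents [2, 3] or blocks and graphs of latents [4, 5, 6]. Both groups rely on the same calculation. A mixed derivative is expanded by the second-order chain rule, and linear independence makes its coefficients vanish. In [1], this produces three families of equations. Separate arguments about single Jacobian rows, pairs of rows, and rank then give the layer structure.

We use linear independence in the opposite direction, to construct one convenient test function. Its gradient vanishes and its Hessian has rank one, so the calculation reduces to $(a+b)^2-a^2-b^2=2ab$.

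This paper makes three contributions. (1) We derive the main theorem of [1] from one elementary lemma, under weaker smoothness and without invoking any earlier identification result. (2) We deduce the hierarchy theorem of [1] by sorting. (3) We determine the scope of the sparsity refinement, which [1] obtains by citation.

## 2 Problem Setting

**Data Generating Process.** We use the single-lag model for which the theorems of [1] are stated. Observations are $\mathbf X_t=g(\mathbf Z_t)$ with $g$ injective. The slice $\mathbf Z_t=(\mathbf Z_t^1,\dots,\mathbf Z_t^d)\in\mathbb R^{dm}$ has $d$ layers of $m$ latents. A latent in layer $a$ is a function of instantaneous parents in that layer, of $\mathbf Z_{t-1}^1,\dots,\mathbf Z_{t-1}^a$, and of its own noise. The instantaneous graph is acyclic and all noises are independent. Hence the density of $\mathbf Z_t$ given $\mathbf Z_{t-1}=u$ is

$$p(z\mid u)=\prod_{a=1}^d p_a(z^a\mid u^1,\dots,u^a).\tag{1}$$

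**From the True Model to an Estimated Model.** An estimated model $(\hat g,\hat{\mathbf Z}_t)$ has the same form, with the same $d$ and $m$. It is *observationally equivalent* if it gives the observation sequence the same law. We assume that $h=g^{-1}\circ\hat g$ is a $C^1$ diffeomorphism of $\mathbb R^{dm}$, where [1] assumes $C^3$. The density of $\hat{\mathbf Z}_t$ given $h(\hat{\mathbf Z}_{t-1})=u$ is then

$$\hat p(y\mid u)=p(h(y)\mid u)\,|\det Dh(y)|.\tag{2}$$

It factorizes over the estimated layers. Under A1 below, continuity makes this true for every $u$.

## 3 Theoretical Guarantees

We first identify the latents and then their order. Appendix A contains the formal conditions and complete proofs.

**Theorem 1 (Identifiability of Latent Variables; [1, Theorem 1]).** *Let the two models be observationally equivalent, and consider these conditions.*

- *A1 (Smooth and Positive Density). The density $p(z\mid u)$ is positive and $C^3$ in $(z,u)$.*
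- *A2 (Sufficient Variability). The first derivatives and within-layer second derivatives of $\log p$ respond to the past in linearly independent ways.*
- *A3 (Sparse Latent Process). Each latent, or one of its direct children, has no intimate neighbor in the contextual network. As in [1], this condition comes with contextual variability and minimum-edge estimation.*
- *A2-ind (Reduced Sufficient Variability). A2 holds with the mixed second derivatives omitted.*

*Then the following hold.*

*(a) Under A1 and A2, $\hat{\mathbf Z}_t^{\pi(a)}=T_a(\mathbf Z_t^a)$ for a permutation $\pi$ and invertible maps $T_a$.*

*(b) Under A1–A3, each estimated latent is an invertible function of one true latent.*

*(c) If neither model has instantaneous dependencies, A1 and A2-ind give the conclusion of (b).*

**Proof Sketch.** Take a vector $v$ in one true layer. By A2, some combination of the scores $\partial_{u_o}\log p(\cdot\mid u)$ has gradient $0$ and Hessian $vv^\top$ at a prescribed point. In estimated coordinates, its leading nonconstant term is $\frac12(r^\top w)^2$ with $r=Dh^\top v$. Scores are additive over estimated layers, and this square is additive only if $r$ lies in one layer. By continuity, that layer is the same for all $v$ and all points. Part (c) is the case of singleton layers.

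Part (b) needs a caveat. Its prerequisites are imported in [1] by reference to [6, Theorem 2], and we state them in Appendix A.2. At lag one they force $m=1$, so (b) is true but adds nothing to (a). Appendix B shows that this is not caused by reading them too strictly: if only one-step variability is required, (b) is false. It also proves a version with real content for longer lags.

Let $\ell(i)$ be the true layer of latent $i$, and let $\hat\ell(i)$ be the estimated layer of which it is a function. Write $i\to j$ if $Z_{t,j}$ depends on $Z_{t-1,i}$ conditionally on the rest of $\mathbf Z_{t-1}$.

**Theorem 2 (Identification of a Compatible Hierarchy; [1, Theorem 2]).** *In the setting of (a) or (c), assume:*

- *A4 (Hierarchical Mask). Estimated layers have size $m$, no delayed effect points to an earlier estimated layer, and no instantaneous effect crosses layers.*

*Then $i\to j$ implies $\hat\ell(i)\le\hat\ell(j)$. Moreover, $\hat\ell=\ell$ if we add:*

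- *A5 (Complete Cross-layer Dependencies). $i\to j$ whenever $\ell(i)<\ell(j)$.*

**Proof Sketch.** Theorem 1 transfers the mask to the true latents. Under A5, the two labelings can be sorted simultaneously, and they use each label equally often.

## 4 Related Work

Lin [8] and Theis [9] studied independence through the Hessian of a log-density. Removing the Jacobian determinant by varying a conditioning variable is standard in nonlinear ICA [2, 3]. The closest block result to Theorem 1(a) is the additive-decoder theorem of Lachapelle et al. [4], which extends the calculation of [2] and assumes $C^2$ maps. Recent temporal work [7] also assumes a $C^2$ transformation.

The conclusion of our Lemma 1 is a reformulation of Proposition 1 of Zhang et al. [5], which Li et al. [6] adapted to time series. Our contribution is its proof and its direct application to whole layers. The graph argument in Appendix B.1 follows [5].

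Montagna [10] and Rathod et al. [11] simplify Hessian identities by evaluating them where a gradient vanishes. Their critical point is supplied by the source distribution. We construct one at every point and prescribe its Hessian. Finite differences are a classical tool in linear ICA; see [12].

## 5 Conclusion

Sufficient variability lets us prescribe the local quadratic behavior of a combination of scores. Prescribing a single square is enough to separate the layers. The estimated density is never differentiated in its current coordinates, and the latent transformation is differentiated only once.

## A Definitions and Proofs

### A.1 Definitions

Let $q(z\mid u)$ be a positive continuous conditional density on $\mathbb R^n$, and let $G$ be a graph on $\{1,\dots,n\}$. Write $\partial_i=\partial/\partial z_i$.

**Definition 1 (Markov Network).** The density $q$ is *Markov to $G$* if, for every $u$, any two non-adjacent coordinates $z_k,z_l$ are independent given the others. Equivalently, $\log q(\cdot\mid u)$ is a function free of $z_k$ plus a function free of $z_l$. For $C^2$ densities this says $\partial_k\partial_l\log q\equiv0$. The *Markov network* of $q$ is the smallest such graph.

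**Definition 2 (Variability).** For a $C^3$ density $q$, let $s(z,u)=\nabla_u\log q(z\mid u)$ be its score. We call $q$ *variable on $G$* if, for each fixed $z$, the functions

$$\partial_i s,\quad \partial_i^2 s\quad(1\le i\le n),\qquad \partial_i\partial_j s\quad(\{i,j\}\text{ an edge of }G)$$

are linearly independent as vector-valued functions of $u$.

**Definition 3 (Intimate Neighbor [5]).** An *intimate neighbor* of a vertex $i$ is a neighbor of $i$ that is adjacent to every other neighbor of $i$.

### A.2 Proof for Theorem 1

The *layer graph* joins two latents exactly when they share a layer. A *window* is a run of consecutive slices containing $\mathbf Z_t$, and its *context* is the preceding slice. The *contextual network* is the Markov network of the window given its context. Theorem 2 of [6] uses the window $(\mathbf Z_{t-1},\mathbf Z_t,\mathbf Z_{t+1})$; we allow any window. Condition A1 is as stated in Section 3, and the others are as follows.

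- **A2.** $p$ is variable on the layer graph. The functions in Definition 2 are then the $\mathbf W,\mathbf U,\mathbf V$ of [1].
- **A2-ind.** $p$ is variable on the edgeless graph.
- **A3.** Each current latent, or a direct child of it, has no intimate neighbor in the contextual network. In addition:
  - **C1 (Contextual Variability).** The density of the window given its context is variable on that network.
  - **C2 (Minimum Edges).** The estimated contextual network has the fewest edges among observationally equivalent models.

**Lemma 1 (Cliques Map to Cliques).** *Let $q$ be Markov to $G$ and variable on $G$. Let $\phi$ be a $C^1$ diffeomorphism of $\mathbb R^n$ such that $\hat q(y\mid u)=q(\phi(y)\mid u)\,|\det D\phi(y)|$ is Markov to $\hat G$. If $v$ is supported on a clique of $G$, then $r=D\phi(y)^\top v$ is supported on a clique of $\hat G$ for every $y$.*

*Proof.* Fix $y$ and put $z=\phi(y)$. Let $\mathcal F$ be the span of the components of $s(\cdot,u)$ over all $u$. This is a space of $C^2$ functions.

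**Step 1: Construct a square.** Send $f\in\mathcal F$ to the list of its derivatives at $z$ of the types in Definition 2. This linear map is onto, since a nonzero functional vanishing on its range would be a linear relation forbidden by variability. At non-edges, both $\nabla^2f$ and $vv^\top$ have zero entries. So some $f\in\mathcal F$ has $\nabla f(z)=0$ and $\nabla^2f(z)=vv^\top$. Since $\phi(y+w)=z+D\phi(y)w+o(|w|)$, Taylor's theorem gives

$$f(\phi(y+w))=f(z)+\tfrac12(r^\top w)^2+o(|w|^2).\tag{3}$$

**Step 2: Test it on four points.** For distinct $k,l$ that are non-adjacent in $\hat G$, put

$$\Delta F=F(y+\varepsilon e_k+\varepsilon e_l)-F(y+\varepsilon e_k)-F(y+\varepsilon e_l)+F(y).$$

By Definition 1, $\Delta\log\hat q(\cdot\mid u)=0$ for all $u$. Differentiating in $u$ removes the determinant and leaves $\Delta\, s(\phi(\cdot),u)=0$. Hence, by (3),

$$0=\Delta(f\circ\phi)=\varepsilon^2r_kr_l+o(\varepsilon^2).$$

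Thus $r_kr_l=0$. ∎

*Proof of Theorem 1.*

**Part (a).** Let $E_a$ be the coordinate subspace of layer $a$. By (1) and (2), Lemma 1 applies to $h$ and the two layer graphs. So for $v\in E_a\setminus\{0\}$, the nonzero vector $Dh(y)^\top v$ lies in exactly one $E_b$. By continuity, $b$ is locally constant in $(y,v)$. By connectedness it is a constant $\pi(a)$; when $m=1$, use also that $v$ and $-v$ give the same $b$.

The layer-$a$ components of $h$ therefore have gradients in $E_{\pi(a)}$, so $\mathbf Z_t^a=h_a(\hat{\mathbf Z}_t^{\pi(a)})$. An injective $h$ cannot ignore a layer, so $\pi$ is a permutation. Each $h_a$ is bijective because $h$ is. Take $T_a=h_a^{-1}$.

**Part (c).** Part (a) used only A1, A2, and the factorization of both densities over layers. Here both factorize over single coordinates, and A2 for this partition is A2-ind. Apply the same argument with $dm$ layers of size one.

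**Part (b).** The context enters the density of the window only through the transition into its first slice. Hence $\partial_is\equiv0$ for every coordinate $i$ of a later slice, and C1 forces the window to be $\mathbf Z_t$ alone. By (1) and A2, its network is the layer graph. There every latent has exactly $m-1$ intimate neighbors. Either alternative in A3 thus forces $m=1$, and (a) gives the claim.

If windows are instead formed separately for each layer, apply this reasoning to the first layer, which is itself a Markov chain. ∎

### A.3 Proof for Theorem 2

*Proof.* By Theorem 1, estimated layer $b$ and the $m$ true latents with $\hat\ell=b$ determine each other. By A4, the law of $Z_{t,j}$ given $\mathbf Z_{t-1}$ therefore involves only past latents $i$ with $\hat\ell(i)\le\hat\ell(j)$. This is the first claim.

Now list the latents by increasing $\ell$, breaking ties by increasing $\hat\ell$. Under A5, the first claim makes $\hat\ell$ nondecreasing along the whole list. Both labelings are nondecreasing and take each value $m$ times, so they agree. ∎

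## B Scope and Limitations of the Sparsity Refinement

The proofs above are complete without this appendix. Here we show what survives of the refinement beyond lag one, and why C1 cannot be dropped.

### B.1 A Version for Any Lag

**Proposition 1 (after [5, 6]).** *In Lemma 1, let $G$ and $\hat G$ be the Markov networks, and suppose that $\hat G$ has no more edges than $G$. If $i$ has no intimate neighbor in $G$, then $\phi_i$ depends on a single coordinate.*

*Proof.* Fix $y$ and put $H=D\phi(y)$. Since $\det H\ne0$, we can relabel the estimated coordinates so that every diagonal entry of $H$ is nonzero. For equal or adjacent vertices $j,j'$ of $G$, apply Lemma 1 to a generic $v\in\operatorname{span}(e_j,e_{j'})$. It shows that the supports of rows $j$ and $j'$ together form a clique of $\hat G$. This clique contains $j$ and $j'$, so $G\subseteq\hat G$, and the edge count gives $G=\hat G$.

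If $H_{ik}\ne0$ with $k\ne i$, the same cliques make $k$ adjacent to $i$ and to every other neighbor of $i$. This is excluded, so row $i$ has exactly one nonzero entry at every $y$. In the original labeling its position is locally constant, hence constant. ∎

For a process of any lag $L$, let $u$ be the $L$ slices before the window and let $\phi=h\times\dots\times h$. The true model competes in C2, which gives the edge bound. So C1 and C2 yield component-wise identifiability whenever no current latent has an intimate neighbor. We make no claim about the child alternative of A3 beyond lag one.

### B.2 One-Step Variability Is Not Enough

The statement in [6] uses one symbol for both a slice and a window. Its variability condition could therefore be read as concerning only $p(z\mid u)$, as A2 does, while the network still spans three slices. Under that reading, (b) is false.

**Example 1 (A Rotation That Adds No Edges).** Let $d=1$, $m=3$, and $\theta=\tanh u_1$. Let $P_1,\dots,P_9$ be the monomials of degrees one and two in $z$, and set

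$$\log p(z\mid u)=-3|z|^2+\sum_{k=1}^9\theta^kP_k(z)+u_2z_2+u_3z_3-A(u),\tag{4}$$

where $A$ normalizes the density. The absolute values of the quadratic monomials sum to at most $2|z|^2$, so (4) is a nondegenerate Gaussian satisfying A1. Regressing each coordinate on its predecessors gives acyclic structural equations with independent noises.

*A2 holds.* A linear relation at $z$ is a combination $\mathcal D$ of first and second derivatives with $\mathcal Ds(z,u)=0$ for all $u$. The first component of $s$ gives $\sum_k k\theta^{k-1}\mathcal DP_k(z)=0$ for all $\theta\in(-1,1)$. So $\mathcal D$ annihilates every quadratic polynomial at $z$, and $\mathcal D=0$.

*No current latent has an intimate neighbor.* Write the window as $(u,z,w)$. Each slice is a clique by A2. Between consecutive slices, the earlier coordinate 1 is joined to all three later coordinates, while the earlier coordinates 2 and 3 are joined only to their own successors. Each $z_i$ has neighbors in both $u$ and $w$, and no edge joins $u$ to $w$. An intimate neighbor of $z_i$ would therefore lie in $z$. But $z_1,z_2,z_3$ are the only current neighbors of $w_1,u_2,u_3$, respectively, so there is none.

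*Identifiability fails.* Rotate coordinates 2 and 3 by $45^\circ$ in every slice, and absorb the inverse rotation into $g$. This preserves $\theta$ and $u_2z_2+u_3z_3$, so it gives an equivalent conditionally Gaussian model with no additional edges. Suppose every minimum-edge model were a component-wise transformation of the true one. Such transformations preserve the network up to relabeling, so the true edge count would be minimal. The rotated model would then be minimal too, although it mixes two latents. This is a contradiction.

The same construction shows that the hypotheses in B.1 can be met with three slices. In (4), take $z\in\mathbb R^4$ and $u=\mathbf Z_{t-3}$, omit $u_2z_2+u_3z_3$, and use the twelve monomials $z_i$, $z_i^2$, $z_iz_{i+1}$, with indices modulo 4. The three slices are independent given the context, and each is driven by its own context slice. The polynomial argument above gives C1. The network consists of three disjoint four-cycles, so no vertex has an intimate neighbor.
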